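# A Two-Thirds Law for Sell-Only Liquidation with Small Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent sells a stock over a finite horizon, under linear temporary price impact $\eta$ and a positive quadratic inventory penalty. The agent cannot buy and stops at zero inventory. The trading signal is a smooth nondegenerate diffusion of any dimension. We prove that the loss caused by the impact is $\mathsf A\eta^{1/2}+\mathsf B\eta^{2/3}+o(\eta^{2/3})$ as $\eta\to0$, and we express both coefficients through the frictionless solution. The first term is the cost of the initial and terminal blocks. The second is the cost of following the signal, and it carries the square of the first zero of $\mathrm{Ai}'$ as a universal factor. No regularity of the frictionless selling boundary is assumed. When the volatility of this boundary does not vanish where sales occur, we also find the limit law of the optimal trading rate. Both results hold in the cointegrated two-stock model of Cesari and Zheng with correlation $|\rho|<1$. In that model, $\mathsf B>0$ for some initial prices exactly when the condition for their closed form fails.

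## 1 Introduction

A broker who executes a sell order may use a price forecast to choose when to sell, but is usually not allowed to buy shares back or to sell more than the order. These restrictions destroy the linear-quadratic structure of the execution model of Almgren and Chriss [2]. Our aim is to find the value and the optimal trading rate under both restrictions when the price impact is small.

Without the restrictions, Lehalle and Neuman [13] and Cartea, Gan and Jaimungal [7] obtain linear feedback rules for signals and for cointegrated assets. Cesari and Zheng [8] impose both restrictions in a cointegrated two-stock model. Under a condition on the parameters, they find a closed-form solution of the HJB equation for positive inventory, which in general differs from the value function. In [9] they prove a maximum principle for problems that end at zero inventory. Abi Jaber, De Carvalho and Pham [1] treat such constraints with Lagrange multipliers, which they compute numerically.

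Small impact is well understood when the frictionless position is an Itô process. The loss is then of order $\eta^{1/2}$; see Moreau, Muhle-Karbe and Soner [16] and Cai, Rosenbaum and Tankov [6]. Nutz and Voss [17] prove an $O(\eta^{1/2})$ bound for tracking general semimartingales, and show that it is sharp for martingales and for deterministic jumps. Horst and Kivman [10] and Li and Žitković [14] prove convergence of absolutely continuous controls to singular ones. In our problem the frictionless position is a running minimum, and these results do not give the cost of following it.

The closest work is that of Rej, Benichou, de Lataillade, Zérah and Bouchaud [19], who add a small quadratic cost to a stationary one-factor problem with proportional costs; see also Liu, Muhle-Karbe and Weber [15]. By formal matched asymptotics around a smooth boundary, they find a layer of width $\eta^{1/3}$, an Airy profile for the trading speed, and a change of order $\eta^{2/3}$ in the value. The scaling and the profile used below are due to them.

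This paper proves such a law for sell-only liquidation, with a finite horizon and any number of factors, under smoothness, growth and ellipticity conditions on the data (Assumption 2.1). We obtain the two-term expansion of the value and feedback strategies that attain its second coefficient to any prescribed accuracy. Under a nondegeneracy condition, which we verify for the model of [8] with $|\rho|<1$, we also obtain the limit law of every strategy that is optimal to this order. The main difficulty is that the selling boundary is only known to be semiconvex, so the formal expansion cannot be verified directly. We show that almost no share is sold at a kink of the boundary. We also show that the singular drift of the boundary does not act at the regular selling points.

Section 2 sets up the problem and states the expansion (Theorem 2.4). Section 3 describes the trading rate. Section 4 applies the results to the model of [8], and Section 5 concludes. All proofs are in Appendix A.

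## 2 Model

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. The agent observes the diffusion
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t ,$$
which has generator $\mathcal L$ and a deterministic initial value. We write $z=(t,x)$ and $z_t=(t,X_t)$. A selling rate $c$ is admissible if it is progressively measurable, nonnegative and square integrable, and the inventory $Q_t=q-\int_0^tc_r\,dr$ is nonnegative. The agent minimizes
$$J_\eta(c)=\mathbb E\Big[\int_0^T\big(\eta c_t^2+f(X_t)Q_t+\phi Q_t^2\big)dt+\chi Q_T^2\Big].\tag{2.1}$$
Here $f$ is the cost of holding one share per unit of time, net of the expected price gain. The case $\chi=\infty$ means that $Q_T=0$ is required. By strict convexity and coercivity there is a unique optimal rate. We denote the minimum by $J^*_\eta$.

The following assumption is in force throughout.

**Assumption 2.1.** The functions $\mu$ and $\sigma$ are smooth, and all their derivatives of positive order are bounded. The matrix $\sigma$ is bounded and is invertible at every point. The function $f$ is $C^2$, and $f,\nabla f,\nabla^2f$ are bounded by $Ce^{C|x|}$. The constants $T,q,\phi>0$ and $\chi\in[0,\infty]$ do not depend on $\eta$.

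Put $\xi=-f/(2\phi)$ and define the selling boundary
$$b(t,x)=\sup_\theta\frac{\mathbb E_{t,x}\int_t^\theta\xi(X_r)\,dr}{\mathbb E_{t,x}[\theta-t]},\qquad b(T,x)=\xi(x).\tag{2.2}$$
The supremum is over stopping times $\theta\in[t,T]$ with $\mathbb E_{t,x}[\theta-t]>0$. Write $b_t=b(z_t)$ and
$$Q^0_t=q\wedge\min_{r\le t}b_r^+ .$$

**Proposition 2.2.** *The function $b$ is continuous and locally semiconvex in $x$, and $b\ge\xi$. The process $Q^0$ minimizes $\mathbb E\int_0^T(f(X_t)Q_t+\phi Q_t^2)\,dt$ over adapted, right-continuous, nonincreasing processes with values in $[0,q]$.*

Denote this minimum by $J_0^*$. The running-minimum form of the solution is classical; see Karatzas and Shreve [11], Bank and El Karoui [4] and Bank [3]. The frictionless agent sells the block $q-Q_0^0$ at once and then follows $Q^0$. If $\chi>0$, the remaining block $Q^0_T$ is sold just before $T$. The expected volume sold between the two blocks is the finite measure
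$$\pi(E)=\mathbb E\int_0^T\mathbf 1_E(z_t)\,(-dQ^0_t).$$

Let $\partial b(z)$ be the subdifferential of $b$ in $x$. Define
$$s(z)=\max_{p\in\partial b(z)}|\sigma(x)^\top p|,\qquad m(z)=f(x)+2\phi\, b(z)\ge0 .$$
Thus $s$ is the volatility of the boundary, and $m$ is the marginal holding cost on it.

**Proposition 2.3.** *The function $b$ is differentiable in $x$ at $\pi$-almost every point. Moreover, $m>0$ at $\pi$-almost every point of $\{s>0\}$.*

Let $-\kappa$ be the largest zero of $\mathrm{Ai}'$, so that $\kappa=1.01879\ldots$. Put
$$V(n,l)=2\int_0^l\sqrt{n^+y+\phi y^2}\,dy,\qquad n_0=f(X_0)+2\phi Q_0^0,\qquad n_T=-f(X_T)-2\phi Q^0_T .$$

**Theorem 2.4 (Two-thirds law).** *Under Assumption 2.1, as $\eta\downarrow0$,*
$$J^*_\eta=J^*_0+\mathsf A\,\eta^{1/2}+\mathsf B\,\eta^{2/3}+o(\eta^{2/3}),$$
*where*
$$\mathsf A=V(n_0,q-Q_0^0)+\mathbf 1_{\{\chi>0\}}\,\mathbb E\,V(n_T,Q^0_T),\qquad \mathsf B=\kappa^2\int (s^2m)^{1/3}\,d\pi .$$

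If $\chi=0$ and $q\le b_0$, there are no blocks and $\mathsf A=0$. The loss is then $O(\eta^{2/3})$, which is smaller than the order $\eta^{1/2}$ of unconstrained tracking of a diffusion.

## 3 Airy trading rate

Define
$$w=(s^2m)^{1/3},\qquad \ell=(s^4/m)^{1/3}\ \text{ where } m>0,\qquad R(u)=-\frac{\mathrm{Ai}'(u)}{\mathrm{Ai}(u)}\,\mathbf 1_{\{u>-\kappa\}} .$$
The formal calculation of [19] suggests selling at the rate $\eta^{-1/3}w\,R\big((Q-b)/(\eta^{1/3}\ell)\big)$. We do not know that $w$ and $\ell$ are smooth, so we use a regularized rule:
$$c_t=\eta^{-1/3}\,\hat w(z_t)R(u_t),\qquad u_t=\frac{Q_t-b_t}{\eta^{1/3}\hat\ell(z_t)}-\kappa\big(1-\zeta(z_t)\big).\tag{3.1}$$
Where the cutoff $\zeta$ vanishes, this rule sells only when $Q_t>b_t$. Set $h=\eta^{1/2}(\log\eta)^2$.

**Proposition 3.1.** *For every $\epsilon>0$ there are smooth functions $\hat w,\hat\ell>0$ and $0\le\zeta\le1$, independent of $\eta$, with the following property. Run (3.1) from inventory $Q_0^0$ until the inventory vanishes or time $T-h$ is reached. Sell the initial block during $[0,h]$ and, if $\chi>0$, the final inventory during $[T-h,T]$, using the schedules of Lemma A.4. For all small $\eta$, this strategy costs at most*
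$$J_0^*+\mathsf A\eta^{1/2}+(\mathsf B+\epsilon)\eta^{2/3}.$$

The next theorem shows that the optimal rate itself has the Airy form in the limit. Let $Y$ be a random variable with
$$\mathbb P(Y>u)=\mathrm{Ai}(u)^2/\mathrm{Ai}(-\kappa)^2,\qquad u\ge-\kappa .$$

**Theorem 3.2.** *Suppose in addition that $\pi(s=0)=0$. Let $c^\eta$ be admissible rates with $J_\eta(c^\eta)=J_\eta^*+o(\eta^{2/3})$, and let $Q^\eta$ be their inventories. Let $F(z,g,a)$ be bounded and continuous, and vanish for $t$ outside a compact subset of $(0,T)$. Then*
$$\mathbb E\int_0^TF\Big(z_t,\frac{Q^\eta_t-b_t}{\eta^{1/3}},\eta^{1/3}c^\eta_t\Big)c^\eta_t\,dt\ \longrightarrow\ \int\mathbb E\,F\big(z,\ell(z)Y,w(z)R(Y)\big)\,\pi(dz).$$

**Remark 3.3.** In the setting of Theorem 3.2, consider the volume traded away from the two endpoints. In the limit, the fraction
$$\mathbb P(Y<0)=1-\mathrm{Ai}(0)^2/\mathrm{Ai}(-\kappa)^2\approx0.56$$
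of it is sold while $Q_t<b_t$, that is, in states where a frictionless agent would wait. This fraction does not depend on the model.

## 4 Mean-reverting portfolio

In the model of [8], the agent sells a stock with price $S_t=A_te^{\varepsilon_t}$ and observes a second stock $A$, where
$$dA_t=\mu_1A_t\,dt+\sigma_1A_t\,dW^1_t,\qquad d\varepsilon_t=-k\varepsilon_t\,dt+\sigma_2\big(\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW^2_t\big).$$
Since the agent cannot buy, stopping at zero inventory is the same as requiring $Q\ge0$. The value is therefore
$$v_\eta=\sup_c\mathbb E\Big[\int_0^T\big(c_t(S_t-\eta c_t)-\phi_1Q_t^2-\phi_2S_tQ_t-\phi_3A_tQ_t\big)dt+Q_T(S_T-\chi Q_T)\Big].$$
Integration by parts gives $v_\eta=qS_0-J_\eta^*$, with $X=(\log A,\varepsilon)$, $\phi=\phi_1$ and
$$f(x)=e^{x_1}\big(e^{x_2}(kx_2-\gamma)+\phi_3\big),\qquad \gamma=\mu_1+\tfrac12\sigma_2^2+\rho\sigma_1\sigma_2-\phi_2 .$$
The closed form in [8] is derived under their condition (3.9), which reads
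$$\phi_3\ge ke^{\gamma/k-1}.\tag{4.1}$$

**Proposition 4.1.** *Let $\sigma_1,\sigma_2,k,\phi_1>0$ and $|\rho|<1$. Then Assumption 2.1 holds and $\pi(s=0)=0$. Hence Theorem 3.2 applies, and*
$$v_\eta=qS_0-J_0^*-\mathsf A\eta^{1/2}-\mathsf B\eta^{2/3}+o(\eta^{2/3}).$$
*We have $\mathsf B>0$ if and only if $b(0,X_0)>0$. The set of such initial states is open, and it is nonempty if and only if (4.1) fails.*

Under (4.1), the frictionless agent sells everything at time zero. The timing of sales by the cointegration signal, and its cost $\mathsf B\eta^{2/3}$, belong to the complementary range of parameters.

## 5 Conclusion

For sell-only liquidation with a quadratic inventory penalty and a smooth nondegenerate signal, we have found the loss from price impact up to $o(\eta^{2/3})$. Its coefficients and a nearly optimal strategy are determined by the frictionless boundary (2.2), which does not involve the inventory. When the boundary has nonzero volatility at the selling points, the optimal rate follows the Airy profile in the limit. The results are asymptotic, and we give no rate for the remainder. The proofs use the semiconvexity of $b$, so they do not cover the two-sided problem of [19].

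## Appendix A. Proofs

We write $C$ for a constant, $\Lambda$ for a function of the form $Ce^{C|x|}$, and $\Xi\ge1$ for a random variable with finite moments of all orders. They may change from line to line, but do not depend on $\eta$. Put
$$\delta=\eta^{1/3},\qquad\lambda=\eta^{1/5},\qquad\alpha=9/20 .$$
For small $\eta$ we have $h^\alpha\le\lambda$, and both $h\lambda$ and $\delta^3h^{-1/2}$ are $o(\delta^2)$.

Let $f_y=f+2\phi y$. For the diffusion started at $z=(t,x)$, define
$$Z(z,y)=\sup_{t\le\theta\le T}\mathbb E_z\Big[-\int_t^\theta f_y(X_r)\,dr\Big]\ge0,\qquad \tau_y=T\wedge\inf\{r\ge t:b_r\le y\}.$$
For $t<T$, (2.2) shows that $Z(z,y)>0$ if and only if $b(z)>y$. We use two standard facts of optimal stopping [18]. The process $Z(z_r,y)-\int_t^rf_y$ is a supermartingale. It is a martingale up to the first zero $\tau_y$ of $Z$, and $\tau_y$ is optimal.

**Lemma A.1.**

(i) *The function $b$ is continuous and $b\ge\xi$. In the sense of distributions,*
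$$|b|+|\nabla b|\le\Lambda,\qquad|\partial_tb|\le\Lambda/\sqrt{T-t},\qquad\nabla^2b\ge-\Lambda I .$$

(ii) *On $\{t<T\}$, the derivatives $\partial_tZ,\nabla Z,\nabla^2Z$ are locally bounded, locally uniformly in $y$. Almost everywhere, $(\partial_t+\mathcal L)Z=f_y\mathbf 1_{\{b>y\}}$.*

(iii) *With $r=T-t$,*
$$Z(z,y)\ge\Lambda(x)^{-1}\sqrt r\,\min\big\{((b(z)-y)^+)^2,\ r\big\}.$$

(iv) *For a suitable $\Lambda$ there is a continuous, integrable, nondecreasing adapted process $K$ such that, for $t<T$,*
$$db_t=\nabla b(z_t)\cdot\sigma(X_t)\,dW_t+dK_t-\Lambda(X_t)(T-t)^{-1/2}dt .$$

*Proof.* (i) Put $v=\sqrt{T-t}$, and let $\tilde X$ solve $d\tilde X=v^2\mu(\tilde X)dr+v\sigma(\tilde X)dW$ on $[0,1]$ with $\tilde X_0=x$. Brownian scaling gives
$$b=\sup_\vartheta b_\vartheta,\qquad Z=2\phi(T-t)\sup_\vartheta\,\mathbb E[\vartheta]\,(b_\vartheta-y),\qquad b_\vartheta=\frac{\mathbb E\int_0^\vartheta\xi(\tilde X_r)dr}{\mathbb E[\vartheta]} .\tag{A.1}$$
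Here $\vartheta$ runs over the stopping times in $[0,1]$ with positive mean. This class does not depend on $(v,x)$.

Let $N$ be any component of $\xi(\tilde X)$, of its first derivative in $v$, or of its first two derivatives in $x$. The process $U=(\tilde X,\partial_v\tilde X,\nabla_x\tilde X,\nabla_x^2\tilde X)$ solves an SDE. Let $\theta$ be its exit time from the unit ball around $U_0$. Before $\theta$ we have $|N|\le\Lambda(x)$. Also,
$$\mathbb P(\theta<\vartheta)\le\mathbb E|U_{\theta\wedge\vartheta}-U_0|^2\le\Lambda(x)\,\mathbb E[\vartheta].$$
Since $\sigma$ is bounded and $\mu$ is Lipschitz, $\tilde X$ has exponential moments. Together with the moment bounds for its derivatives, this gives $\mathbb E[\sup_{\theta\le r\le1}|N_r|\mid\mathcal F_\theta]\le\Lambda(x)$ on $\{\theta<1\}$. Hence
$$\mathbb E\int_0^\vartheta|N_r|\,dr\le\Lambda(x)\,\mathbb E[\vartheta].$$
So $b_\vartheta,\partial_vb_\vartheta,\nabla b_\vartheta,\nabla^2b_\vartheta$ are bounded by $\Lambda$, uniformly in $\vartheta$. Taking the supremum gives continuity and the stated bounds. Deterministic times $\vartheta\downarrow0$ give $b\ge\xi$.

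(ii) By (A.1), $Z$ is locally Lipschitz and locally semiconvex in $x$. The supermartingale property gives $(\partial_t+\mathcal L)Z\le f_y$ in distributions, with equality on the open set $\{Z>0\}$. Thus $\nabla^2Z$ is locally bounded below, while $\operatorname{tr}(\sigma\sigma^\top\nabla^2Z)$ is locally bounded above. By ellipticity, $\nabla^2Z$ is locally bounded. The equation follows because the derivatives of $Z$ vanish almost everywhere on $\{Z=0\}$.

(iii) Suppose first that $g=b(z)-y\in(0,\sqrt r]$. Let $\theta$ be the minimum of $\tau_y$, $t+r/2$ and the exit time of $X$ from the ball of radius $\sqrt r$ around $x$. By (i), for $p\in\partial b(z)$,
$$b_\theta-b(z)\ge p\cdot(X_\theta-x)-\Lambda|X_\theta-x|^2-\Lambda(\theta-t)/\sqrt r .$$
Hence $\mathbb E[b_\theta-b(z)]\ge-\Lambda\mathbb E[\theta-t]/\sqrt r$.

The increment $b_\theta-b(z)$ equals $-g$ if $\theta=\tau_y$, and is at most $\Lambda\sqrt r$ otherwise. By Markov's inequality, $\mathbb P(\theta<\tau_y)\le\Lambda\mathbb E[\theta-t]/r$. Combining these bounds gives $\mathbb E[\tau_y-t]\ge g\sqrt r/\Lambda$. Using $\tau_y$ at the level $y-g$, we obtain
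$$Z(z,b(z)-2g)\ge Z(z,y)+2\phi g\,\mathbb E[\tau_y-t]\ge g^2\sqrt r/\Lambda .$$
Since $Z$ is nonincreasing in $y$, this proves (iii).

(iv) By (i), mollifications $b^j$ of $b$ satisfy $(\partial_t+\mathcal L)b^j\ge-\Lambda(T-t)^{-1/2}$. Apply Itô's formula to $b^j(z_t)$. The gradients converge almost everywhere and are bounded by $\Lambda$, and $X_t$ has a density for $t>0$. So the stochastic integrals converge. The nondecreasing parts then converge locally uniformly in probability, and their limit is $K$. ∎

By (i) and Kolmogorov's criterion, $\sup_t\Lambda(X_t)$ and the $\alpha$-Hölder constants of $b_t$ and $f(X_t)$ on $[0,T]$ are bounded by some $\Xi$. Also by (i), $\partial b(z)$ is nonempty, compact and upper semicontinuous in $z$. It is a singleton exactly where $b$ is differentiable in $x$. In particular, $s$ is upper semicontinuous and $d\langle b\rangle_t=s(z_t)^2dt$.

### A.1 Proof of Proposition 2.2

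The properties of $b$ are in Lemma A.1. For a nonincreasing inventory $Q$, put $\theta_y=T\wedge\inf\{t:Q_t\le y\}$. By Fubini's theorem,
$$\mathbb E\int_0^T(fQ+\phi Q^2)\,dt=\int_0^q\mathbb E\int_0^{\theta_y}f_y(X_t)\,dt\,dy\ge-\int_0^qZ(z_0,y)\,dy .$$
For $Q^0$ we have $\theta_y=\tau_y$, and equality holds. ∎

We record two consequences. Itô's formula for functions with locally bounded generalized derivatives [12, Section 2.10] and Lemma A.1(ii) give
$$Z(z_0,y)+\mathbb E\int_0^{\theta_y}f_y\,dt=\mathbb E\Big[Z(z_{\theta_y},y)+\int_0^{\theta_y}f_y\mathbf 1_{\{b_t\le y\}}dt\Big].$$
Integrate in $y$ and use $Z=0$ at time $T$. For every admissible $c$,
$$J_\eta(c)-J_0^*=\mathbb E\Big[\int_0^T\big(\eta c_t^2+Z(z_t,Q_t)c_t+H(z_t,Q_t)\big)dt+\chi Q_T^2\Big],\tag{A.2}$$
where $H(z,y)=\int_0^yf_v(x)\mathbf 1_{\{v>b(z)\}}dv$. For $y\ge0$,
$$0\le H(z,y)\le m\,(y-b)^++\phi\,((y-b)^+)^2,\tag{A.3}$$
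with equality on the right if $b(z)\ge0$.

Second, $Q^0$ minimizes a strongly convex functional over a convex set. Therefore
$$\phi\,\mathbb E\int_0^T(Q_t-Q_t^0)^2dt\le J_\eta(c)-J_0^* .\tag{A.4}$$

### A.2 Proof of Proposition 2.3

Let $\mathcal G$ be the set of points with $0<t<T$ at which $b>0$ and $b$ is differentiable in $x$ with $\nabla b\ne0$. We call these points regular. The first part of the next lemma uses the blow-up method for obstacle problems; see Caffarelli [5].

**Lemma A.2.**

(i) *If $z\in\mathcal G$, then $m(z)>0$, and*
$$\frac{Z(z',y)}{(b(z')-y)^2}\to\frac{m(z)}{s(z)^2}\qquad\text{as } z'\to z \text{ and } b(z')-y\downarrow0 .$$

(ii) *If $\Gamma\subset\mathcal G$ is compact, then $\mathbb E\int\mathbf 1_{\{z_t\in\Gamma,\ b_t=Q^0_t\}}\,dK_t=0$.*

*Proof.* (i) Let $(t_j,x_j)\to z$ and $0<r_j=b(t_j,x_j)-y_j\to0$. Put $p=\nabla b(z)$ and
$$Z_j(v,u)=r_j^{-2}Z\big((t_j+r_j^2v,\ x_j+r_ju),\,y_j\big).$$
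By upper semicontinuity of $\partial b$ and the Lipschitz bound in time,
$$r_j^{-1}\big(b(t_j+r_j^2v,x_j+r_ju)-y_j\big)\to1+p\cdot u$$
locally uniformly. So $Z_j$ eventually vanishes on each compact subset of $\{1+p\cdot u<0\}$. By Lemma A.1(ii), $\partial_vZ_j$ and $\nabla^2Z_j$ are locally bounded, uniformly in $j$. Hence $(Z_j)$ is precompact for locally uniform convergence, and every limit solves
$$\partial_vZ_\infty+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(x)\nabla^2Z_\infty\big)=m(z)\mathbf 1_{\{1+p\cdot u>0\}}\qquad\text{on }\mathbb R^{1+d}.$$
The function $m(z)s(z)^{-2}((1+p\cdot u)^+)^2$ solves the same equation. The difference solves a heat equation with constant coefficients, so it is analytic in $u$. It vanishes on a half-space, hence everywhere. Evaluating at the origin gives the limit. Lemma A.1(iii) then gives $m(z)>0$.

(ii) Start the diffusion at $z\in\Gamma$ and put $\Delta=b_{t+r^2}-b(z)$. Upper semicontinuity of $\partial b$ and compactness give, uniformly in $z\in\Gamma$ as $r\downarrow0$,
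$$\mathbb E_z\big|\Delta-\nabla b(z)\cdot\sigma(x)(W_{t+r^2}-W_t)\big|=o(r).$$
Hence $\mathbb E_z\Delta=o(r)$, and $\mathbb P_z(\Delta\le-r)\ge p_0$ for some $p_0>0$ and all small $r$.

Let $E$ be the closed random set $\{t:z_t\in\Gamma,\ b_t=Q_t^0\}$. Let $\theta_1$ be its first point, and $\theta_{j+1}$ its first point at or after $\theta_j+r^2$. Take $r<\min_\Gamma b$. On each interval $[\theta_j,\theta_j+r^2]$, the process $Q^0$ falls by at least $r$ with conditional probability at least $p_0$. The expected number of intervals is therefore at most $q/(p_0r)$.

By Lemma A.1(iv), the conditional expected increase of $K$ on each interval is $o(r)$. The intervals cover $E$, so $\mathbb E\int_EdK\le o(r)\,q/(p_0r)$. Let $r\downarrow0$. ∎

We now prove the proposition. A change of variables gives
$$\pi(E)=\int_0^{Q_0^0}\mathbb P(z_{\tau_y}\in E,\ \tau_y<T)\,dy .$$
In particular, $\pi$ is carried by $\{0<t<T,\ b>0\}$. We exclude the kinks of $b$ in two steps.

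*Step 1: kinks with $0\notin\partial b(z)$.* At such a point there are $e\in\mathbb Q^d$ and $\beta\in\mathbb Q$ with
$$\min_{p\in\partial b(z)}p\cdot e<\beta<\max_{p\in\partial b(z)}p\cdot e<0 .$$
Fix $(e,\beta)$, and let $\Sigma$ be the set of points with $t<T$ that satisfy these inequalities. It suffices to show $\pi(\Sigma)=0$.

Take $z\in\Sigma$ and $y=b(z)$. Put $b'(u)=\max_{p\in\partial b(z)}p\cdot u$. Then $r^{-1}(b(t+r^2v,x+ru)-y)\to b'(u)$ locally uniformly. Let $\bar e$ be the positive multiple of $e$ with $b'(\bar e)=-1$. For fixed small $\epsilon>0$, consider the event
$$\sup_{0\le v\le2}\big|r^{-1}(X_{t+r^2v}-x)-v\bar e\big|<\epsilon .$$
Its probability has a positive lower limit as $r\downarrow0$, because $\sigma(x)$ is invertible.

On this event, for small $r$, the level $y-r$ is first reached at a point $z'=(t',x+ru')$ with $t'-t\le2r^2$ and $|u'-\bar e|\le C\epsilon$. For every $p'\in\partial b(z')$, semiconvexity gives
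$$r\,p'\cdot u'\ge b(z')-b(t',x)-O(r^2)=-r-O(r^2).$$
Thus $p'\cdot\bar e\ge-1-C\epsilon-O(r)$. For small $\epsilon$ and $r$ this implies $p'\cdot e>\beta$, so $z'\notin\Sigma$. We have shown that
$$\liminf_{r\downarrow0}\ \mathbb P_z\big(z_{\tau_{b(z)-r}}\notin\Sigma\big)>0\qquad\text{for all } z\in\Sigma .$$
On the other hand, translations are continuous in $L^1(dy)$, so
$$\int_0^{Q_0^0}\mathbb P\big(z_{\tau_y}\in\Sigma,\ z_{\tau_{y-r}}\notin\Sigma\big)\,dy\to0 .$$
The strong Markov property and Fatou's lemma give $\pi(\Sigma)=0$.

*Step 2: kinks with $0\in\partial b(z)$.* Let $0\in\partial b(z)$, $t<T$ and $y=b(z)$. Near $z$,
$$b(t',x')\ge y-C\big(|t'-t|+|x'-x|^2\big).$$
For small $\epsilon$ and $r$, reaching $y-r$ within time $\epsilon r$ therefore requires $X$ to move by at least $\sqrt{r/(2C)}$. This has probability $O(\epsilon)$, uniformly in small $r$. By Fatou's lemma, the event that $(\tau_{y-r}-t)/r\to0$ has $\mathbb P_z$-probability zero.

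The monotone function $y\mapsto\tau_y$ is differentiable almost everywhere. By the strong Markov property and Fubini's theorem, almost surely its derivative is nonzero at almost every $y\in(0,Q_0^0)$ with $\tau_y<T$ and $0\in\partial b(z_{\tau_y})$.

Let $N$ be the set of times $t$ at which $b$ is not differentiable in $x$ at $z_t$. It is almost surely Lebesgue null, since $X_t$ has a density. By monotonicity,
$$\int\mathbf 1_N(\tau_y)\,\Big|\frac{d\tau_y}{dy}\Big|\,dy\le\mathrm{Leb}(N)=0 .$$
So these kinks are $\pi$-null as well.

Thus $b$ is differentiable $\pi$-almost everywhere, and
$$\pi\text{ is carried by }\mathcal G\cup\{s=0\}.\tag{A.5}$$
Lemma A.2(i) gives the claim about $m$. ∎

### A.3 Proof of Proposition 3.1

We use two deterministic lemmas, one for the Airy layer and one for the blocks.

**Lemma A.3.** *Let $P$ vanish on $(-\infty,-\kappa]$ and satisfy $P'(u)=2R(u)+(u^-)^2-\kappa^2$ for $u\ge-\kappa$. Then $P$ is $C^2$, nonnegative, nondecreasing and convex. For all $u\in\mathbb R$ and $a\ge0$,*
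$$\tfrac12P''-aP'+a^2+a(u^-)^2+u^+=\kappa^2a+(a-R)^2+a\big((u^-)^2-\kappa^2\big)^+ .\tag{A.6}$$
*The function $R$ is Lipschitz and nondecreasing, with $\sqrt{u^+}\le R\le C(1+\sqrt{u^+})$. For an absolute constant $C_0$,*
$$\frac{P}{1+u^+}+P'+(1+u^+)P''+\big((u+\kappa)^+-u^+\big)\le C_0R .\tag{A.7}$$

*Proof.* For $u>-\kappa$, the equation $\mathrm{Ai}''=u\,\mathrm{Ai}$ gives
$$R'=R^2-u=\mathrm{Ai}(u)^{-2}\int_u^\infty\mathrm{Ai}^2>0 .$$
Hence $P''=2(R^2-u^+)\ge0$ on all of $\mathbb R$, and (A.6) follows by substitution. The bounds follow from $R'(-\kappa+)=\kappa$ and from the standard asymptotics $R\sim\sqrt u$ and $R'\sim1/(2\sqrt u)$ as $u\to\infty$. ∎

**Lemma A.4.** *Let $n\ge0$ and $0\le l\le q$. For a nonincreasing, absolutely continuous $y:[0,h]\to[0,l]$ with $y(0)=l$, put*
$$I(y)=\int_0^h(\eta\dot y^2+ny+\phi y^2)\,dt .$$
*For all small $\eta$, uniformly in $(n,l)$, every such path satisfies $I(y)\ge(1-\eta)\sqrt\eta\,V(n,l)$. There is such a path with*
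$$y(h)=0,\qquad|\dot y|\le C(1+n)/\sqrt\eta,\qquad I(y)\le\sqrt\eta\,V(n,l)+C(1+n)\eta .$$

*Proof.* Put $\Phi(y)=ny+\phi y^2$, so that $V(n,y)\le2\Phi(y)/\sqrt\phi$. Let $\omega(t)=\tanh\big(\tfrac12\sqrt{\phi/\eta}\,(h-t)\big)$. Then
$$-\frac d{dt}\big(\omega\sqrt\eta\,V(n,y)\big)\le2\omega\sqrt{\eta\Phi}\,|\dot y|+(1-\omega^2)\Phi\le\eta\dot y^2+\Phi .$$
Integrate, and use $\omega(h)=0$ and $\omega(0)\ge1-\eta$.

For the second claim, solve $\dot y=-\sqrt{\Phi(y)/\eta}$ on $[0,h/2]$, with absorption at zero. This costs at most $\sqrt\eta\,V(n,l)$ and leaves
$$y(h/2)\le q\exp\big(-\tfrac12h\sqrt{\phi/\eta}\big)\le\eta^2 .$$
Then move linearly to zero on $[h/2,h]$. ∎

We also use the elementary bound
$$|V(n,l)-V(n',l')|\le C|n-n'|+C(1+|n|)\,|l-l'|,\qquad l,l'\in[0,q].\tag{A.8}$$

*Step 1: choice of the coefficients.* Fix $\epsilon>0$ and a compact set $\Gamma\subset\mathcal G$. Since $s$ is upper semicontinuous and $m$ is continuous, they are decreasing pointwise limits of smooth functions $\hat s$ and $\hat m$ with the following properties. Each pair satisfies $\hat s\ge s+\epsilon_1$ and $\hat m\ge m+\epsilon_1$ for some $\epsilon_1>0$. Each function is bounded by some $\Lambda$, together with its derivatives up to order two.

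On $\Gamma$, the functions $s$ and $m$ are continuous and positive, so the convergence there is uniform by Dini's theorem. Take a pair far enough along the sequence that $m/s^2<(1+\epsilon)\hat m/\hat s^2$ on $\Gamma$. By Lemma A.2(i) and compactness, there are a neighbourhood of $\Gamma$ and $r_0>0$ such that, on this neighbourhood,
$$Z(z,y)\le(1+\epsilon)\frac{\hat m}{\hat s^2}\,((b-y)^+)^2\qquad\text{whenever } b-y\le r_0 .\tag{A.9}$$
Choose a smooth cutoff $\zeta$ with compact support in this neighbourhood and $\zeta=1$ on $\Gamma$. Put $\hat w=(\hat s^2\hat m)^{1/3}$ and $\hat\ell=(\hat s^4/\hat m)^{1/3}$. Then
$$\hat s^2=\hat w\hat\ell,\qquad\hat m=\hat w^2/\hat\ell,\qquad\hat w\ge\epsilon_1 .$$
In Steps 2 to 4, constants may depend on these choices.

Let $Q$ start at $Q_0^0$ and follow (3.1) until the time $\theta$, the minimum of $T-h$ and the first zero of $Q$. Keep $Q$ constant afterwards. The feedback is Lipschitz in $Q$, so this defines an admissible strategy for the initial inventory $Q_0^0$. If $Q_0^0=0$, Steps 2 and 3 are trivial. Otherwise $Q_0\le b_0$.

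*Step 2: tracking.* Sales occur only when $Q_t>b_t-\kappa\delta\zeta\hat\ell$. Hence $Q\ge Q^0-C\delta$.

While $Q_t-b_t\ge(1+\kappa)\delta\hat\ell$, the rate is at least $\epsilon_1/\delta$. Looking back to the last time at which this inequality was not strict gives, for $t\le\theta$,
$$Q_t-b_t\le\Xi\delta+\sup_{r\ge0}\big(\Xi r^\alpha-\epsilon_1r/\delta\big)\le\Xi\delta^{\alpha/(1-\alpha)}\le\Xi\lambda .\tag{A.10}$$
Since $Q$ is nonincreasing and $h^\alpha\le\lambda$, we conclude that
$$\sup_{t\le T}|Q_t-Q_t^0|\le\Xi\lambda .\tag{A.11}$$

*Step 3: verification.* Put $G_t=(Q_t-b_t)/\delta$ and
$$\Psi(z,g)=\hat w\hat\ell\,P\big(g/\hat\ell-\kappa(1-\zeta)\big).$$
Apply Itô's formula to $\delta^3\Psi(z_t,G_t)$ before $\theta$, using Lemma A.1(iv). The term in $dK$ is nonpositive because $P'\ge0$. Replacing $s$ by $\hat s$ increases the second-order term in $g$, because $P''\ge0$.

By (A.7), along the path,
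$$|\partial_g\Psi|+|\nabla\partial_g\Psi|\le\Lambda R(u_t),\qquad|(\partial_t+\mathcal L)\Psi|\le\Lambda(1+u_t^+)R(u_t)\le\Lambda R(u_t)/\delta .$$
Also $R(u_t)\le C\delta c_t$. Therefore, for a martingale $M$,
$$d(\delta^3\Psi)\le\delta\hat w^2\big(\tfrac12P''-RP'\big)(u_t)\,dt+\Xi\delta^3h^{-1/2}c_t\,dt+dM_t .\tag{A.12}$$

We next bound the three running costs in (A.2). First, $\eta c^2=\delta\hat w^2R^2$.

Second, suppose $c_t>0$, so that $u_t>-\kappa$. If $\zeta(z_t)=0$, then $Q_t>b_t$ and $Z=0$. Otherwise (A.9) applies for small $\eta$, and $G^-\le\hat\ell u^-$. In both cases,
$$Zc\le\delta\hat w^2R\,\big((u^-)^2+\epsilon\kappa^2\big).$$

Third, by (A.3) and (A.10), we have $H\le\hat m\delta G^+$ outside an event whose probability is smaller than every power of $\eta$. That event contributes $o(\delta^2)$. Convexity of the positive part and (A.7) give
$$\hat m\delta G^+=\delta\hat w^2\big(u+\kappa(1-\zeta)\big)^+\le\delta\hat w^2\big(u^++C_0(1-\zeta)R\big).$$

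Add these bounds to (A.12) and use (A.6) with $a=R$. Since $\Psi\ge0$ and $\Psi(z_0,G_0)\le C$,
$$\mathbb E\int_0^\theta(\eta c^2+Zc+H)\,dt\le\delta^2\,\mathbb E\int_0^T\hat F(z_t)c_t\,dt+o(\delta^2),\qquad\hat F=\hat w\big((1+\epsilon)\kappa^2+C_0(1-\zeta)\big).$$
After $\theta$, either $Q=0$ and $H=0$, or $t\ge T-h$ and $H\le\Xi\lambda$ by (A.11). This adds $O(h\lambda)$.

By (A.11) and dominated convergence, $\mathbb E\int\hat Fc\,dt\to\int\hat F\,d\pi$. Replacing $q$ by $Q_0^0$ changes neither $Q^0$ nor $J_0^*$. So by (A.2), the cost of $Q$ without the terminal penalty is at most
$$J_0^*+\delta^2\int\hat F\,d\pi+o(\delta^2).$$

*Step 4: the blocks.* If $q>Q_0^0$, then $Q_0^0\ge b_0$ and $n_0\ge0$. Add to $Q$ the path $y$ of Lemma A.4 for $(n_0,q-Q_0^0)$. The cost increases by
$$\mathbb E\int_0^h\big(\eta\dot y^2+2\eta|\dot y|c_t+(f(X_t)+2\phi Q_t)y+\phi y^2\big)dt\le\sqrt\eta\,V(n_0,q-Q_0^0)+O(h\lambda).$$
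Here we used (A.11), which gives $\int_0^hc\,dt\le\Xi\lambda$ and $|f(X_t)+2\phi Q_t-n_0|\le\Xi\lambda$ on $[0,h]$.

If $\chi>0$, put $l=Q_{T-h}$ and $n=(-f(X_{T-h})-2\phi l)^+$. Take the path $y$ of Lemma A.4 for $(n,l)$, and hold $l-y(T-t)$ at times $t\in[T-h,T]$. This is adapted and ends at zero. Compared with holding $l$, the running cost increases by
$$\mathbb E\int_0^h\big(\eta\dot y^2+(-f(X_{T-r})-2\phi l)\,y+\phi y^2\big)dr\le\sqrt\eta\,\mathbb E\,V(n_T,Q_T^0)+O(h\lambda),$$
by (A.8) and (A.11).

The total cost is thus at most $J_0^*+\mathsf A\sqrt\eta+\delta^2\int\hat F\,d\pi+o(\delta^2)$. As $\hat s\downarrow s$ and $\hat m\downarrow m$, dominated convergence gives
$$\limsup\int\hat F\,d\pi\le(1+\epsilon)\mathsf B+C_0\int_{\Gamma^c}w\,d\pi .$$
By (A.5), the last integral can be made arbitrarily small by the choice of $\Gamma$. Since $\epsilon$ was arbitrary, the proposition follows. ∎

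### A.4 Proof of Theorem 2.4

Proposition 3.1 gives the upper bound. Let $c=c^\eta$ satisfy $J_\eta(c)=J_\eta^*+o(\delta^2)$. By (A.4), $Q\to Q^0$ in $L^2$. Since $Q$ is monotone and $Q^0$ is continuous,
$$Q\to Q^0\quad\text{uniformly on compact subsets of }(0,T),\text{ in probability}.\tag{A.13}$$

Let $D_t=\{Q_t\ge Q_T^0-\lambda\}$. These events are not adapted, and we use them only to split nonnegative costs. By (A.2), $J_\eta(c)-J_0^*\ge L_1+L_2+L_3$, where
$$L_1=\mathbb E\int_0^h(\eta c^2+H)\,dt,\qquad L_2=\mathbb E\int_h^{T-h}\big(\eta c^2+H+Zc\,\mathbf 1_{D_t}\big)dt,$$
$$L_3=\mathbb E\Big[\int_{T-h}^T\eta c^2dt+\int_0^TZc\,\mathbf 1_{D_t^c}\,dt+\chi Q_T^2\Big].$$

*Step 1: the initial block.* Suppose $q>Q_0^0$, and put $y_t=(Q_t-Q_0^0)^+$. For $t\le h$ we have $b_t\le Q_0^0+\Xi\lambda$ and $|f(X_t)-f(X_0)|\le\Xi\lambda$. Hence $H\ge n_0y+\phi y^2-\Xi\lambda$. Lemma A.4 gives
$$L_1\ge\sqrt\eta\,V(n_0,q-Q_0^0)-o(\delta^2).$$
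This is trivial if $q=Q_0^0$.

*Step 2: the terminal block.* Suppose $\chi>0$. We show that
$$L_3\ge\sqrt\eta\,\mathbb E\,V(n_T,Q_T^0)-o(\delta^2).\tag{A.14}$$
By (A.8), the event $\{Q_T^0\le\lambda\}$ contributes $o(\delta^2)$ to the right side. So assume $l=Q_T^0-\lambda>0$. Then $b_t\ge Q_T^0$ for all $t$, and $n_T\ge0$.

Take $y\in[0,l]$ and $t<T$, and put $r=T-t$ and $g=\xi(X_T)-y\ge\lambda$. Choosing $\theta=T$ in the definition of $Z$ gives the first bound below, and Lemma A.1(iii) gives the second:
$$Z(z_t,y)\ge2\phi r\,(g-\Xi r^\alpha),\qquad Z(z_t,y)\ge\Xi^{-1}\sqrt r\,\min(\lambda^2,r).\tag{A.15}$$
Fix one $\Xi$ for which both hold. We may restrict to $\{\Xi\le\eta^{-1/1000}\}$, since the complement has probability smaller than every power of $\eta$. We claim that on this event, for small $\eta$,
$$Z(z_t,y)\ge2\phi\min(r,h)\,(g-\lambda)=\min(r,h)\big(n_T+2\phi(l-y)\big).\tag{A.16}$$

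If $\Xi r^\alpha\le\lambda$, this follows from the first bound in (A.15). Otherwise $r\ge\eta^{9/20}\ge2h$. If then $g\ge2\Xi r^\alpha$, the first bound gives $Z\ge\phi rg\ge2\phi hg$. In the remaining case $g<2\Xi r^\alpha$, and the second bound gives
$$Z\ge\Xi^{-1}r^\alpha\,r^{1/20}\eta^{9/20}\ge\Xi^{-1}r^\alpha\eta^{0.4725}\ge4\phi h\,\Xi r^\alpha\ge2\phi hg .$$
This proves (A.16).

Put $y_t=(l-Q_t)^+$, so that $y_0=0$. By (A.16) and integration by parts,
$$\int_0^TZc\,\mathbf 1_{D_t^c}\,dt\ge\int_0^T\min(T-t,h)\,d(n_Ty_t+\phi y_t^2)=\int_{T-h}^T(n_Ty_t+\phi y_t^2)\,dt .$$
Apply Lemma A.4 pathwise to $r\mapsto y_{T-r}$, and use $y_T\ge Q_T^0-\lambda-Q_T$ and (A.8). The random variable in $L_3$ is at least
$$\sqrt\eta\,V(n_T,Q_T^0)-\Xi\sqrt\eta\,(\lambda+Q_T)+\chi Q_T^2 .$$
For finite $\chi$ we have $\chi Q_T^2-\Xi\sqrt\eta\,Q_T\ge-\Xi^2\eta/(4\chi)$. For $\chi=\infty$ we have $Q_T=0$. This proves (A.14).

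Thus, for every $\chi$, we have $L_1+L_3\ge\mathsf A\sqrt\eta-o(\delta^2)$. Together with the upper bound, this gives
$$\limsup_{\eta\downarrow0}\ \delta^{-2}L_2\le\mathsf B .\tag{A.17}$$
It remains to prove $\liminf\delta^{-2}L_2\ge\mathsf B$. We use occupation measures, as Cai, Rosenbaum and Tankov [6] do for Itô targets. The measures here are multiplied by $\delta^{-1}$, because the inventory is near the boundary only for a time of order $\delta$.

*Step 3: compactness.* Fix a compact set $\Gamma\subset\mathcal G$. Choose an open neighbourhood $O$ of $\Gamma$, relatively compact in $(0,T)\times\mathbb R^d$, on which $b$, $m$ and $s$ are bounded away from zero. With $G_t=(Q_t-b_t)/\delta$, define a measure $\nu_\eta$ in the variables $(z,g,a)\in O\times\mathbb R\times[0,\infty)$ by
$$\int F\,d\nu_\eta=\delta^{-1}\,\mathbb E\int_0^T\mathbf 1_O(z_t)\,F(z_t,G_t,\delta c_t)\,dt .$$
By (A.3) and (A.17),
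$$\int(a^2+g^+)\,d\nu_\eta\le C,\qquad\int a\,d\nu_\eta\le q .\tag{A.18}$$

Let $\psi\in C_c^\infty(O)$ and $\beta\in C_c^1(\mathbb R)$. Itô's formula for $\delta\,\psi(z_t)\int_{-\infty}^{G_t}\beta$ gives
$$\int\psi\,\big(\tfrac12s^2\beta'-a\beta\big)\,d\nu_\eta=\mathbb E\int\psi(z_t)\beta(G_t)\,dK_t+O\Big(\delta+\mathbb E\int\mathbf 1_{\operatorname{supp}\psi}(z_t)\,|\beta(G_t)|\,dt\Big).\tag{A.19}$$
The right side is bounded in $\eta$. Given $N\ge1$, choose $\psi\ge0$, and choose $\beta$ with $\beta'\ge0$ on $(-\infty,N]$ and $\beta'\ge1$ on $[-N,N]$. Then (A.18) and (A.19) show that $\int\psi\,\mathbf 1_{\{|g|\le N\}}\,d\nu_\eta$ is bounded.

Hence every sequence $\eta\downarrow0$ has a subsequence along which $\nu_\eta$ converges vaguely to a Radon measure $\nu$. By (A.18), the convergence extends to continuous integrands with compact support in $(z,g)$ and linear growth in $a$. Let $\nu^\Gamma$ be the restriction of $\nu$ to $\{z\in\Gamma\}$.

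*Step 4: properties of the limit.* We prove three facts.

(a) *The $z$-marginal of $a\nu$ is $\pi|_O$.*

By (A.13), $\int\psi a\,d\nu_\eta\to\int\psi\,d\pi$ for $\psi\in C_c(O)$. So we only need to check that no mass of $a\nu_\eta$ escapes in $g$.

On $\{g>N\}$ we have $a\le(a^2+g)/(2\sqrt N)$, and (A.18) applies. If $G_t<-N$, Lemma A.1(iii) gives $Z\ge N^2\delta^2/C$ for small $\eta$. By (A.17), the volume sold at such times on $D_t$ is at most $C/N^2$. Finally, let $T'<T$ bound the times in $O$. The volume sold before $T'$ on $D_t^c$ is at most $\mathbb E(Q_T^0-Q_{T'})^+$, which tends to zero by (A.13).

(b) *If $\beta(z,g)$ has compact support in $\Gamma\times\mathbb R$, and $\beta$ and $\partial_g\beta$ are continuous, then*
$$\int\big(\tfrac12s^2\partial_g\beta-a\beta\big)\,d\nu^\Gamma=0 .$$

Choose smooth cutoffs $\psi_j\downarrow\mathbf 1_\Gamma$ whose supports shrink to $\Gamma$, and a continuous positive extension $\tilde s$ of $s|_\Gamma$. By upper semicontinuity of $\partial b$, the supremum of $|s-\tilde s|$ over $\operatorname{supp}\psi_j$ tends to zero.

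Apply (A.19) to $\psi\psi_j$ and a function $\beta(g)$. By (A.13), $\beta(G_t)$ tends to zero wherever $b_t\ne Q_t^0$. The error term in (A.19) is $O(\delta)$ by Step 3. Letting $\eta\downarrow0$ and using dominated convergence, we get
$$\Big|\int\psi\psi_j\big(\tfrac12\tilde s^2\beta'-a\beta\big)d\nu\Big|\le C\sup_{\operatorname{supp}\psi_j}|s^2-\tilde s^2|+C\,\mathbb E\int\psi_j(z_t)\mathbf 1_{\{b_t=Q_t^0\}}\,dK_t .$$
As $j\to\infty$, the right side tends to zero by Lemma A.2(ii). This proves (b) for products $\psi(z)\beta(g)$. A partition of unity in $z$ gives the general case.

(c) *Along the subsequence,*
$$\liminf\delta^{-2}L_2\ge\int\Big(a^2+a\,\frac m{s^2}(g^-)^2+mg^+\Big)d\nu^\Gamma .$$

If $z_t\in O$ and $|G_t|\le N$, then $Q_t\ge b_t-N\delta\ge Q_T^0-\lambda$ for small $\eta$, so $D_t$ holds. By (A.3), $H\ge\delta mG^+$. Given $\epsilon>0$, Lemma A.2(i) and compactness give
$$Z\ge(1-\epsilon)\,\delta^2\,\frac m{\tilde s^2}\,(G^-)^2$$
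on $\operatorname{supp}\psi_j$, for $|G|\le N$, large $j$ and small $\eta$. Pass to the limit with continuous cutoffs in $(z,g,a)$. Then let $N\to\infty$ and $\epsilon\downarrow0$.

*Step 5: the lower bound.* Let $\beta_0\in C_c^1(\mathbb R)$ equal one near zero. In (b), take
$$\beta(z,g)=w\,P'(g/\ell)\,\beta_0(g/N).$$
These functions vanish for $g\le-\kappa\ell$. Uniformly in $N\ge1$, they satisfy $|\partial_g\beta|\le C$ and $a|\beta|\le C(a+a^2+g^+)$. By (A.18) and Step 3, $\nu^\Gamma$ is finite on $\{g\ge-\kappa\ell\}$ and integrates $a+a^2+g^+$. Since $s^2=w\ell$, letting $N\to\infty$ gives
$$\int\big(\tfrac12w^2P''(g/\ell)-awP'(g/\ell)\big)\,d\nu^\Gamma=0 .$$
Evaluate (A.6) at $(g/\ell,a/w)$, multiply by $w^2$ and integrate. Using $w^2/\ell=m$ and $w/\ell^2=m/s^2$, together with (a) and (c), we obtain
$$\liminf\delta^{-2}L_2\ \ge\ \kappa^2\int_\Gamma w\,d\pi+\int\big(a-wR(g/\ell)\big)^2\,d\nu^\Gamma .\tag{A.20}$$
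The initial sequence $\eta\downarrow0$ was arbitrary. By (A.5), the supremum of the first term over $\Gamma$ is $\mathsf B$. Hence $\liminf\delta^{-2}L_2\ge\mathsf B$. ∎

### A.5 Proof of Theorem 3.2

By assumption and (A.5), $\pi$ is carried by $\mathcal G$. Choose increasing compact sets $\Gamma_i\subset\mathcal G$ with $\pi(\Gamma_i^c)\to0$. From any sequence $\eta\downarrow0$, extract a subsequence along which the measures of Section A.4 converge for every $\Gamma_i$. The limits agree where their domains overlap.

For $j\ge i$, (A.17) and (A.20) give
$$\int\big(a-wR(g/\ell)\big)^2d\nu^{\Gamma_i}\le\kappa^2\int_{\Gamma_j^c}w\,d\pi .$$
The right side tends to zero as $j\to\infty$. So $a=wR(g/\ell)$ holds $\nu^{\Gamma_i}$-almost everywhere.

Disintegrate the $(z,g)$-marginal of $\nu^{\Gamma_i}$ into locally finite measures $\nu_z(dg)$. By (b), for almost every $z$,
$$\partial_g\nu_z+\frac2\ell R(g/\ell)\,\nu_z=0$$
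in distributions. Hence $\nu_z$ is a multiple of $\mathrm{Ai}(\max\{g/\ell,-\kappa\})^2\,dg$. Since $2R\,\mathrm{Ai}^2=-(\mathrm{Ai}^2)'$ on $(-\kappa,\infty)$, the measure $a\nu_z$ is a multiple of the law of $\ell Y$. Property (a) fixes the normalization:
$$\int F\,a\,d\nu^{\Gamma_i}=\int_{\Gamma_i}\mathbb E\,F\big(z,\ell Y,wR(Y)\big)\,\pi(dz).$$

Take cutoffs $\psi_j\downarrow\mathbf 1_{\Gamma_i}$ as before. The tightness proved in (a) gives $\int\psi_jFa\,d\nu_\eta\to\int\psi_jFa\,d\nu$. By (A.13), the contribution of $(1-\psi_j)F$ to the left side of the theorem is asymptotically at most $\|F\|_\infty\,\pi(\Gamma_i^c)$ in absolute value. Let $j\to\infty$ and then $i\to\infty$. The limit does not depend on the subsequence, which proves the theorem. ∎

### A.6 Proof of Proposition 4.1

The process $X=(\log A,\varepsilon)$ has affine drift and a constant invertible diffusion matrix, so Assumption 2.1 holds.

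Shifting $x_1$ by $u$ multiplies $f$ along every path by $e^u$. By (2.2), it multiplies $b$ by $e^u$ as well. Thus every $p\in\partial b(z)$ has first coordinate $b(z)$, and $s>0$ on $\{b>0\}$. Since $\pi$ is carried by this set, $\pi(s=0)=0$. By Proposition 2.3, $\mathsf B>0$ if and only if $\pi\ne0$.

If $b(0,X_0)\le0$, then $Q^0\equiv0$ and $\pi=0$. Suppose $b(0,X_0)>0$. The law of $X_{T/2}$ has full support, and $b(T/2,x)\to0$ as $x_1\to-\infty$ with $x_2$ fixed. So $Q^0_{T/2}<Q_0^0$ with positive probability, and $\pi\ne0$.

The set $\{x:b(0,x)>0\}$ is open because $b$ is continuous. It contains $\{f<0\}$ because $b\ge\xi$, and it is empty if $f\ge0$ everywhere. Finally,
$$\min_{x_2}\,e^{x_2}(kx_2-\gamma)=-ke^{\gamma/k-1}.$$
Hence $f\ge0$ everywhere if and only if (4.1) holds. ∎

## References

[1] Abi Jaber, E., De Carvalho, N., Pham, H. (2024). *Trading with propagators and constraints: applications to optimal execution and battery storage.* arXiv:2409.12098.

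[2] Almgren, R., Chriss, N. (2001). *Optimal execution of portfolio transactions.* Journal of Risk, 3(2), 5–39.

[3] Bank, P. (2005). *Optimal control under a dynamic fuel constraint.* SIAM Journal on Control and Optimization, 44, 1529–1541.

[4] Bank, P., El Karoui, N. (2004). *A stochastic representation theorem with applications to optimization and obstacle problems.* Annals of Probability, 32, 1030–1067.

[5] Caffarelli, L. A. (1998). *The obstacle problem revisited.* Journal of Fourier Analysis and Applications, 4, 383–402.

[6] Cai, J., Rosenbaum, M., Tankov, P. (2017). *Asymptotic lower bounds for optimal tracking: a linear programming approach.* Annals of Applied Probability, 27, 2455–2514.

[7] Cartea, Á., Gan, L., Jaimungal, S. (2018). *Trading cointegrated assets with price impact.* arXiv:1807.01428.

[8] Cesari, R., Zheng, H. (2020). *Optimal liquidation in a mean-reverting portfolio.* arXiv:2010.02624.

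[9] Cesari, R., Zheng, H. (2021). *Stochastic maximum principle for optimal liquidation with control-dependent terminal time.* arXiv:2107.08489.

[10] Horst, U., Kivman, E. (2021). *Optimal trade execution under small market impact and portfolio liquidation with semimartingale strategies.* arXiv:2103.05957.

[11] Karatzas, I., Shreve, S. E. (1984). *Connections between optimal stopping and singular stochastic control I. Monotone follower problems.* SIAM Journal on Control and Optimization, 22, 856–877.

[12] Krylov, N. V. (1980). *Controlled Diffusion Processes.* Springer.

[13] Lehalle, C.-A., Neuman, E. (2019). *Incorporating signals into optimal trading.* Finance and Stochastics, 23, 275–311.

[14] Li, J., Žitković, G. (2017). *Existence, characterization, and approximation in the generalized monotone-follower problem.* SIAM Journal on Control and Optimization, 55, 94–118.

[15] Liu, R., Muhle-Karbe, J., Weber, M. (2014). *Rebalancing with linear and quadratic costs.* arXiv:1402.5306.

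[16] Moreau, L., Muhle-Karbe, J., Soner, H. M. (2017). *Trading with small price impact.* Mathematical Finance, 27, 350–400.

[17] Nutz, M., Voss, M. (2026). *The convergence rate of stochastic tracking with application to optimal execution.* arXiv:2608.29468.

[18] Peskir, G., Shiryaev, A. (2006). *Optimal Stopping and Free-Boundary Problems.* Birkhäuser.

[19] Rej, A., Benichou, R., de Lataillade, J., Zérah, G., Bouchaud, J.-Ph. (2015). *Optimal trading with linear and (small) non-linear costs.* arXiv:1511.07359.
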